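# Preconditioned triangular splitting and a complexity dichotomy for a class of block linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The real form of a complex symmetric linear system is a special case of the block system $(\sum_j C_j\otimes W_j)x=b$. We fix the small real matrices $C_j$ and let the $W_j$ range over sparse symmetric diagonally dominant M-matrices. The $C_j$ need not be symmetric or definite. We assume that their entries are algebraic, for example rational, and that the system is not always singular. If constant row and column transformations bring the $C_j$ to an explicit block triangular form, then a preconditioned triangular splitting (PTS) iteration solves the system in nearly linear time. We prove that in every other case general sparse linear systems reduce to the class with polylogarithmic overhead. Hence, unless all sparse systems can be solved in nearly linear time, the PTS iteration attains nearly linear time on every such class on which any algorithm does. Time is counted in exact arithmetic operations, with polylogarithmic dependence on conditioning and accuracy. The main tool is a construction of finite lossless networks from box splines over a number field.

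**Keywords** Block linear systems · Complex symmetric linear systems · Preconditioned triangular splitting · Laplacian solvers · Complexity dichotomy · Box splines

**Mathematics Subject Classification** 65F10 · 65F50 · 65Y20 · 68Q17

## 1 Introduction

This paper is concerned with the cost of solving block linear systems of the form

$$\mathcal Ax\equiv\Big(\sum_{j=1}^m C_j\otimes W_j\Big)x=b,\tag{1}$$

where $C_1,\dots,C_m\in\mathbb R^{s\times s}$ are fixed and $W_1,\dots,W_m\in\mathbb R^{n\times n}$ are sparse and symmetric positive definite (SPD). We call $C=(C_1,\dots,C_m)$ the *pattern* of (1).

Such systems occur in time-harmonic problems, optimal control, multi-continuum diffusion and multicommodity flow. The best studied one is the real form

$$\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix}\tag{2}$$

of a complex symmetric system. Its pattern is $(I,J)$, where $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The blocks are often *SDDM matrices*, that is, SPD matrices with nonpositive off-diagonal entries and nonnegative row sums. Five-point Dirichlet Laplacians and lumped mass matrices are examples.

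Many methods reduce (2) to a few SPD subsystems. Axelsson and Kucherov [2] combined its two block rows by a constant matrix. Bai et al. [4] introduced the PMHSS iteration, and Bai [3] derived rotated block triangular preconditioners from it. Later, Salkuyeh and Siahkolaei [19] proposed a two-parameter scale-splitting method. Huang et al. [12] obtained the same convergence factor in real arithmetic with the preconditioned triangular splitting (PTS) iteration

$$\begin{cases}(\alpha W+T)u^{(k+1)}=(\alpha T-W)v^{(k)}+\alpha p+q,\\(\beta T+W)v^{(k+1)}=(\beta W-T)u^{(k+1)}+q-\beta p.\end{cases}\tag{3}$$

It arises by mixing the block rows of (2) and then inverting the block lower triangular part. Constant transformations are also effective for larger patterns, as Piersanti et al. [17] showed for multiple-network poroelasticity.

A separate line of work asks which systems can be solved in nearly linear time. Spielman and Teng [20] proved this for SDDM matrices, and their result was extended to connection Laplacians [14] and directed Laplacians [7]. In the opposite direction, Kyng and Zhang [15] showed that several structured classes are as hard as general sparse systems; see also [8]. One of their classes, the two-commodity Laplacians, has the form (1) with Laplacian blocks and one particular pattern of three symmetric rank-one matrices.

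It is therefore natural to ask how far the construction behind (3) extends, and whether another algorithm can succeed where it fails. We compare two problems, in which $\kappa\ge2$ and $0<\varepsilon\le1/2$ are part of the input.

**Problem LS($C$)** Given SDDM matrices $W_j$ with $N$ nonzero entries in total, such that $\|W_j\|,\|W_j^{-1}\|,\|\mathcal A^{-1}\|\le\kappa$, and a vector $b$, find $x$ with $\|b-\mathcal Ax\|\le\varepsilon\|b\|$.

**Problem LS** Given any real square matrix $M$ with $N$ nonzero entries, such that $\|M\|,\|M^{-1}\|\le\kappa$, and a vector $a$, find $z$ with $\|a-Mz\|\le\varepsilon\|a\|$.

We count exact arithmetic operations and comparisons. Algorithms may read all entries and may be randomized, with success probability at least $2/3$. This probability can be amplified by checking residuals. Put $\Lambda=N\kappa/\varepsilon$, and let $\tilde O(\cdot)$ hide powers of $\log\Lambda$. All constants may depend on $C$.

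We call LS($C$) *complete* if every instance of LS can be solved by $\tilde O(N)$ operations and $O(1)$ calls of a solver for LS($C$), where each call has $O(N\log\Lambda)$ nonzero entries and parameters $\kappa',1/\varepsilon'\le\Lambda^{O(1)}$. In that case, for every $\theta\ge1$, LS($C$) is solvable in $\tilde O(N^\theta)$ operations if and only if LS is.

Our main result, Theorem 5.2, covers every pattern with real algebraic entries for which (1) is not always singular. Either the pattern is *triangularly positive*, and a damped PTS iteration solves LS($C$) in $\tilde O(N)$ operations, or LS($C$) is complete. To our knowledge, no classification of this kind has been published.

The difficulty lies with nonsymmetric patterns. A small dense system that violates the required positivity is easy to obtain by duality, but it cannot be used directly, because its blocks are not diagonally dominant. Lemmas 3.1 and 4.1 replace it by a finite graph of fixed size.

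Several ingredients have earlier sources. The separation and triangularization arguments are close to those of Helton et al. [11] and Volčič [21], who characterized the nonsingularity of linear pencils on matrix domains. The flow construction in Sect. 5 adapts those of Itai [13] and of Kyng and Zhang [15]. Lemma 4.1 uses the classical derivative formula for box splines [6], and the role of algebraic numbers in it resembles their role in tilings by similar rectangles [9, 16].

The paper is arranged as follows. Section 2 extends the PTS iteration to triangularly positive patterns. Section 3 introduces resonant patterns and proves that they are complete. Section 4 constructs lossless networks, and Sect. 5 treats the remaining patterns and proves the dichotomy. Examples are given in Sect. 6 and concluding remarks in Sect. 7.

We close this section with some notation. The Euclidean norm is $\|\cdot\|$, the unit vectors are $\mathbf e_p$, and $\operatorname{sym}A=(A+A^T)/2$. A real matrix $A$ is *accretive* if $\operatorname{sym}A\succeq0$ and *strictly accretive* if $\operatorname{sym}A\succ0$. For accretive $A$ put $\mathcal N(A)=\{x:x^TAx=0\}=\ker\operatorname{sym}A$. Then

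$$\ker A=\ker A^T\subseteq\mathcal N(A),\qquad \operatorname{ran}A=(\ker A)^\perp.\tag{4}$$

An accretive $A$ is *sectorial* if $\mathcal N(A)=\ker A$. A pattern is called accretive or sectorial if all its matrices are, and *algebraic* if all their entries are real algebraic numbers.

The patterns $(C_j)$ and $(PC_jQ)$ are *equivalent* if $P$ and $Q$ are nonsingular. Equivalent patterns define the same problem, up to constant factors in $\kappa$ and $\varepsilon$. A pattern is *nondegenerate* if $\mathcal A$ is nonsingular for some SPD tuple. It is *well posed* if $\mathcal A$ is nonsingular for all SPD tuples of all orders.

## 2 The PTS iteration method for block linear systems

In this section we define the patterns to which the PTS iteration applies and bound its cost.

**Definition 2.1** A pattern is *positive* if there are sets $I_1,\dots,I_m$ with union $\{1,\dots,s\}$ such that $C_j$ vanishes outside $I_j\times I_j$ and its principal submatrix on $I_j$ is strictly accretive. Some $I_j$ may be empty. A pattern is *triangularly positive* if it is equivalent to a block lower triangular pattern, with one partition for all $j$, whose diagonal patterns are positive.

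Let $P$ and $Q$ realize this equivalence, and write

$$\bar{\mathcal A}=(P\otimes I)\mathcal A(Q\otimes I)=\mathcal D+\mathcal L+\mathcal U,\qquad\bar b=(P\otimes I)b.$$

Here $\mathcal D,\mathcal L,\mathcal U$ are the diagonal, strictly lower and strictly upper parts with respect to the $n\times n$ blocks.

**The damped PTS iteration method** Let $\omega>0$ and an initial vector $y^{(0)}$ be given. For $k=0,1,2,\dots$, compute

$$y^{(k+1)}=y^{(k)}+\omega(\mathcal D+\omega\mathcal L)^{-1}\big(\bar b-\bar{\mathcal A}y^{(k)}\big),\qquad x^{(k+1)}=(Q\otimes I)y^{(k+1)}.\tag{5}$$

For the system (2), the choice $P=\begin{pmatrix}\alpha&1\\-\beta&1\end{pmatrix}$, $Q=I$, $\omega=1$ gives (3). When $\alpha=\beta=1$, both $P$ and $PJ$ have symmetric part $I$, so $(I,J)$ is triangularly positive.

We use the following theorem of Spielman and Teng [20]. A system whose matrix is SDDM with $N$ nonzero entries can be solved to relative error $\eta$ in the energy norm in expected time $O(N\log^{O(1)}N\,\log(1/\eta))$.

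**Theorem 2.1** *Let $C$ be triangularly positive. There are $\omega>0$ and $\varrho<1$, depending only on $C$, such that the iteration matrix of (5) has spectral radius at most $\varrho$ for all SPD matrices $W_j$. Moreover, LS($C$) can be solved in $\tilde O(N)$ operations.*

*Proof* First let $C$ be positive and $P=Q=I$. Let $D_j$ be the diagonal part of $C_j$. There are constants $0<\gamma\le1\le\Gamma$ such that $\operatorname{sym}C_j\succeq\gamma D_j$, and such that $C_j$ and its strictly lower part both have the form $D_j^{1/2}ED_j^{1/2}$ with $\|E\|\le\Gamma$.

Put $\hat{\mathcal A}=\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}$ and $\hat{\mathcal L}=\mathcal D^{-1/2}\mathcal L\mathcal D^{-1/2}$. Since $\mathcal D=\sum_jD_j\otimes W_j$, we have $\operatorname{sym}\hat{\mathcal A}\succeq\gamma I$, and the Cauchy–Schwarz inequality gives $\|\hat{\mathcal A}\|,\|\hat{\mathcal L}\|\le\Gamma$. For $\omega=\gamma/(5\Gamma^2)$, the $\mathcal D$-norm of the iteration matrix is

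$$\big\|I-\omega\hat{\mathcal A}+\omega^2\hat{\mathcal L}(I+\omega\hat{\mathcal L})^{-1}\hat{\mathcal A}\big\|\le1-\omega\gamma+\tfrac12\omega^2\Gamma^2+2\omega^2\Gamma^2=1-\frac{\gamma^2}{10\Gamma^2}.$$

In general, choose $\gamma$ and $\Gamma$ valid for all diagonal patterns. The iteration matrix is block triangular, so the first assertion follows.

For the second assertion, apply forward substitution to the at most $s$ diagonal subsystems, and solve each by (5). The $\mathcal D$-norm and the Euclidean norm differ by a factor $O(\sqrt\kappa)$, so $O(\log\Lambda)$ steps reach any accuracy $\Lambda^{-O(1)}$. Each diagonal block of $\mathcal D$ is a nonzero nonnegative combination of the $W_j$, hence SDDM. Errors in the inner solves and in the substitution are amplified by at most $\Lambda^{O(1)}$. It therefore suffices to call the solver of [20] $O(\log\Lambda)$ times with $\eta=\Lambda^{-O(1)}$. □

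Theorem 2.1 uses only standard estimates. The rest of the paper is devoted to its converse.

## 3 Resonant patterns

This section has two parts. The first reduces LS to any pattern that has a suitable one-parameter family of small systems. The second finds such a family for every nondegenerate pattern that is not well posed.

### 3.1 Reduction of general systems to a resonant pattern

**Definition 3.1** A pattern is *resonant* if there are symmetric $d\times d$ matrices $X_j(\delta)$, whose entries are Laurent polynomials in $\delta$, and constant symmetric matrices $Y_j$, with the following properties.

(i) For all small $\delta>0$, the off-diagonal entries of $X_j(\delta)$ and all entries of $Y_j$ are nonpositive, and the row sums of $X_j(\delta)+Y_j$ are positive.

(ii) The matrix $\mathcal F(t,\delta)=\sum_jC_j\otimes(X_j(\delta)+tY_j)$ satisfies

$$\det\mathcal F(t,\delta)=\delta^k\big(g(t)+O(\delta)\big)\tag{6}$$

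for an integer $k$ and a nonzero polynomial $g$ with $g(0)=0$.

Every such determinant that is not identically zero has an expansion (6) with $g\not\equiv0$. We call $g$ its *leading coefficient*. Resonance is invariant under equivalence.

**Theorem 3.1** *If $C$ is resonant, then LS($C$) is complete.*

*Proof* Write $g(t)=t^\ell g_1(t)$ with $\ell\ge1$ and $g_1(0)\ne0$. Fix $r\in(0,1]$ such that $g_1$ has no zero in $[-r,r]$.

We first make the given system $Mz=a$ symmetric and nonnegative, by a variant of Gremban's doubling [10]. Put

$$\hat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\quad F=|\hat M|+(1+N\kappa)I,\quad S=\eta\begin{pmatrix}F+\hat M&F-\hat M\\F-\hat M&F+\hat M\end{pmatrix},$$

where $\eta=r/(6N\kappa)$ and $|\cdot|$ is taken entrywise. The symmetric matrix $S$ has $O(N)$ nonzero entries, all of them positive, and its row sums are at most $r$. It is orthogonally similar to $2\eta F\oplus2\eta\hat M$, and $F\succeq I$. Hence its eigenvalues $\lambda$ satisfy $2\eta/\kappa\le|\lambda|\le r$.

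Let $\hat a=(a;0;-a;0)$. If $y=(y_1;y_2)$ solves $Sy=\hat a$ with relative residual $\varepsilon$, then subtracting the two block rows shows that the second half of $\eta(y_1-y_2)$ solves $Mz=a$ with relative residual at most $\varepsilon$.

Let $h(t)=\delta^{-k}\det\mathcal F(t,\delta)$. On the spectrum of $S$ we have $|g(\lambda)|\ge\Lambda^{-O(1)}$. Choosing $\delta=\Lambda^{-K}$ with a large constant $K$, we obtain

$$|g(\lambda)/h(\lambda)-1|\le\varepsilon/2\quad\text{for every eigenvalue }\lambda\text{ of }S.\tag{7}$$

Now set

$$W_j=X_j(\delta)\otimes I+Y_j\otimes S.$$

By (i), $W_j$ has nonpositive off-diagonal entries, and each of its row sums is at least a row sum of $X_j(\delta)+Y_j$. The latter are Laurent polynomials that are positive for small $\delta$, so they are at least $\delta^{O(1)}$. Thus $W_j$ is SDDM with $O(N)$ nonzero entries, and $\|W_j\|,\|W_j^{-1}\|\le\Lambda^{O(1)}$.

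The matrix $\mathcal A$ is orthogonally similar to the direct sum of the matrices $\mathcal F(\lambda,\delta)$. By (7) and Cramer's rule, $\|\mathcal A^{-1}\|\le\Lambda^{O(1)}$.

Let $R(t)=\mathcal F(t,\delta)^{-1}$. The blocks of $\mathcal A^{-1}$ are the matrices $R_{pq}(S)$, so one solve with $\mathcal A$ applies any one of them to a vector. Since $1/\det\mathcal F=\det R$,

$$h(S)^{-1}=\delta^k\sum_{\pi}\operatorname{sgn}(\pi)\prod_{p=1}^{sd}R_{p,\pi(p)}(S),$$

where $\pi$ runs over the permutations of $\{1,\dots,sd\}$. Hence $O(1)$ solves and $O(N)$ further operations produce

$$y=S^{\ell-1}g_1(S)h(S)^{-1}\hat a.$$

By (7), $\|\hat a-Sy\|\le\frac\varepsilon2\|\hat a\|$. Solves with tolerance $\varepsilon'$ change $y$ by at most $\Lambda^{O(1)}\varepsilon'\|\hat a\|$, so some $\varepsilon'=\Lambda^{-O(1)}$ suffices. □

### 3.2 Patterns that are not well posed

The next lemma embeds an arbitrary SPD tuple in a diagonally dominant one.

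**Lemma 3.1** *Let $Z_1,\dots,Z_m$ be SPD of order $d\ge2$. There are a matrix $\Xi$ of full column rank, a positive diagonal matrix $\Omega$, and SDDM matrices $X_j$ with positive row sums, such that $X_j\Xi=\Omega\,\Xi Z_j$ for all $j$.*

*Proof* Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $K$ be a positive integer. By rotational symmetry, for every unit vector $\xi$,

$$\int(1+\xi^T\zeta)^K\,d\mu(\zeta)=\nu_K,\qquad\int(1+\xi^T\zeta)^K\zeta\,d\mu(\zeta)=\nu_K\lambda_K\,\xi$$

with constants $\nu_K$ and $\lambda_K$. The normalized kernel concentrates at $\zeta=\xi$, so $\lambda_K\to1$ as $K\to\infty$.

For a unit vector $v$ put $k_v(\xi,\zeta)=\nu_K^{-1}\big(1+\xi^T(I-2vv^T)\zeta\big)^K$. This kernel is symmetric and nonnegative on the sphere, and

$$\int k_v(\xi,\zeta)(\xi-\zeta)\,d\mu(\zeta)=\big((1-\lambda_K)I+2\lambda_Kvv^T\big)\xi.$$

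Fix $\gamma>0$ below all eigenvalues of the $Z_j$. For each $j$, take a spectral decomposition $Z_j-\gamma I=\sum_iz_iv_iv_i^T$ and put $k_j=(2\lambda_K)^{-1}\sum_iz_ik_{v_i}$. Then

$$\int k_j(\xi,\zeta)(\xi-\zeta)\,d\mu(\zeta)=(Z_j-\gamma_jI)\xi,\qquad\gamma_j=\gamma-\frac{1-\lambda_K}{2\lambda_K}\sum_iz_i.\tag{8}$$

Fix $K$ so large that $\lambda_K>0$ and all $\gamma_j>0$.

By Carathéodory's theorem there is a finite cubature rule for $\mu$, with nodes $\xi_p$ on the sphere and weights $\omega_p>0$, which is exact for polynomials of degree at most $K+1$. Let $\Xi$ have the rows $\xi_p^T$, and let $\Omega=\operatorname{diag}(\omega_p)$. Then $\Xi^T\Omega\,\Xi=I/d$, so $\Xi$ has full column rank.

Let $X_j$ be the sum of $\gamma_j\Omega$ and the graph Laplacian with edge weights $\omega_p\omega_qk_j(\xi_p,\xi_q)$. By (8), the $p$th row of $X_j\Xi$ is $\omega_p\xi_p^TZ_j$. □

**Theorem 3.2** *A nondegenerate pattern that is not well posed is resonant.*

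*Proof* Let $\sum_jC_j\otimes Z_j$ be singular with $Z_j$ SPD. After adjoining an identity block to each $Z_j$, Lemma 3.1 applies and gives

$$\Big(\sum_jC_j\otimes X_j\Big)(I\otimes\Xi)=(I\otimes\Omega\,\Xi)\sum_jC_j\otimes Z_j.$$

Hence $\sum_jC_j\otimes X_j$ is singular.

By nondegeneracy, some SPD tuple of order $n_0$ gives a nonsingular system. Adjoin identity blocks to the $X_j$ so that their order is a multiple of $n_0$. On symmetric tuples of this order, the determinant of (1) is then a nonzero polynomial, and it cannot vanish on an open set.

We can therefore choose symmetric $Y_j$ with small negative entries such that $X_j+Y_j$ has positive row sums and $\sum_jC_j\otimes(X_j+Y_j)$ is nonsingular. Definition 3.1 holds with no dependence on $\delta$. □

## 4 Lossless networks and their resonance

We now turn to well-posed patterns, for which resonance can occur only in a limit.

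A *network* is a finite directed multigraph without loops, in which each edge $e$ has a type $j(e)\in\{1,\dots,m\}$ and a weight $w_e>0$. A *potential* $x$ assigns a vector $x_p\in\mathbb R^s$ to each vertex $p$. For an edge $e$ from $p$ to $q$ put $\chi_e=\mathbf e_p-\mathbf e_q$ and $\Delta_ex=x_p-x_q$. The *net outflow* of currents $f_e\in\mathbb R^s$ is $\sum_ef_e\otimes\chi_e$.

The matrix of the network is $\sum_ew_e\,C_{j(e)}\otimes\chi_e\chi_e^T$. It has the form (1) with graph Laplacians $W_j$, and it maps $x$ to the net outflow of the currents $w_eC_{j(e)}\Delta_ex$. To *ground* a vertex is to delete its rows and columns.

### 4.1 Construction of finite networks by box splines

**Lemma 4.1** *Let finitely many vectors $c_i,v_i\in\mathbb R^s$ satisfy $\sum_ic_iv_i^T=0$, where the $v_i$ are nonzero and have algebraic entries. Then there is a finite directed multigraph without loops, with a potential $x$ and currents $f_e$ of zero net outflow, whose edges are labelled by the indices $i$ so that:*

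(a) *every label occurs;*

(b) *on an edge with label $i$, $\Delta_ex$ is a positive multiple of $v_i$ and $f_e$ is a positive multiple of $c_i$.*

*Proof* We first lift the relation to an integer lattice. Let $\mathbb K\subset\mathbb R$ be the number field generated by the entries of the $v_i$. Let $\beta=(\beta_1,\dots,\beta_r)^T$ be a basis of $\mathbb K$ over $\mathbb Q$, and let $\beta^*$ be the dual basis for the trace form. The coordinate vector $[a]\in\mathbb Q^r$ of $a\in\mathbb K$ has entries $[a]_p=\operatorname{Tr}(a\beta_p^*)$.

For all $a\in\mathbb K$,

$$\operatorname{Tr}\Big(a\sum_l\beta_l\beta_l^*\Big)=\sum_l[a\beta_l]_l=\operatorname{Tr}a,$$

so $\beta^T\beta^*=1$. Hence some real nonsingular matrix $A$ satisfies $A\beta=\mathbf 1$ and $A^{-T}\beta^*=\mathbf 1/r$, where $\mathbf 1$ is the vector of ones. Changing the basis by a rational matrix close to $A$, we may assume that all $\beta_l$ and all $\beta_l^*$ are positive.

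Expanding $a\beta_p^*$ in the dual basis gives

$$\sum_l\beta_l^*[\beta_la]_p=\sum_l\beta_l^*\operatorname{Tr}(\beta_l\,a\beta_p^*)=a\beta_p^*.\tag{9}$$

Apply $[\cdot]$ entrywise to vectors. For $\alpha=(i,l)$ put $g_\alpha=\nu[\beta_lv_i]$ and $\tilde c_\alpha=\beta_l^*c_i$, where the positive integer $\nu$ clears all denominators. Then $g_\alpha\in\mathbb Z^{rs}\setminus\{0\}$, and (9) yields

$$\sum_\alpha\tilde c_\alpha g_\alpha^T=\nu\sum_ic_i(v_i\otimes\beta^*)^T=0.\tag{10}$$

Next, let $\psi\ge0$ be a smooth compactly supported function on $\mathbb R^{rs}$ with $\psi(0)>0$. Consider the commuting operators $(T_\alpha\psi)(z)=\int_0^1\psi(z-tg_\alpha)\,dt$, and put

$$\phi=\Big(\prod_\alpha T_\alpha\Big)\psi,\qquad\tau_\alpha=\Big(\prod_{\alpha'\ne\alpha}T_{\alpha'}\Big)\psi.$$

These smoothed box splines are nonnegative and compactly supported, and $\tau_\alpha(0)>0$. Since $\phi=T_\alpha\tau_\alpha$, we have $g_\alpha^T\nabla\phi(z)=\tau_\alpha(z)-\tau_\alpha(z-g_\alpha)$. Applying (10) to $\nabla\phi(z)$ gives

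$$\sum_\alpha\tilde c_\alpha\big(\tau_\alpha(z)-\tau_\alpha(z-g_\alpha)\big)=0.\tag{11}$$

For each $\alpha=(i,l)$ and each $z\in\mathbb Z^{rs}$ with $\tau_\alpha(z)>0$, draw an edge from $z+g_\alpha$ to $z$ with label $i$ and current $\tau_\alpha(z)\tilde c_\alpha$. There are finitely many edges, and (11) says that the net outflow is zero. Give the vertex $z$ the potential $x_z\in\mathbb K^s$ defined by $[x_z]=z$. The potential difference along the edge is then $\nu\beta_lv_i$. □

**Remark 4.1** The lemma is false without algebraicity. Let $v_i=(1,\lambda_i)^T$, where $\lambda_1,\lambda_2,\lambda_3$ are distinct rationals and $\lambda_4$ is transcendental. Let $c_i=v_i/\prod_{l\ne i}(\lambda_i-\lambda_l)$, so that $\sum_ic_iv_i^T=0$. Take a derivation $\partial$ of $\mathbb R$ with $\partial\lambda_4=1$. Zero net outflow would imply $\sum_ef_e(\partial\Delta_ex)^T=0$. By (a) and (b), however, the skew part of this sum is a positive multiple of the nonzero skew part of $c_4\mathbf e_2^T$.

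### 4.2 Resonance of well-posed patterns

Let $C$ be well posed and accretive. A *link* is a network with two terminal vertices in which, for every $j$, the edges of type $j$ form a connected spanning subgraph.

Grounding one or both terminals of a link makes all $W_j$ SPD, so the resulting matrices are nonsingular. The block row sums and block column sums of a network matrix vanish. Hence elimination of the interior vertices leaves $\begin{pmatrix}G&-G\\-G&G\end{pmatrix}$, where the *conductance* $G$ is nonsingular and accretive. An additional unit edge of type $j$ between the terminals adds $C_j$ to $G$. Connecting links in series adds their matrices $G^{-1}$.

A *lossless relation* is an identity $\sum_ic_iv_i^T=0$ in which each term has a type $j$ and is of one of two kinds:

- *ordinary*: $c_i=C_jv_i\ne0$;
- *short*: $0\ne v_i\in\ker C_j$ and $c_i\in\operatorname{ran}C_j$.

At least one term is required to be ordinary.

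A pattern is *irreducible* if there are no subspaces $U,V$ with $0<\dim U=\dim V<s$ and $C_jU\subseteq V$ for all $j$. By induction, every pattern is equivalent to a block lower triangular one with irreducible diagonal patterns.

We shall use Tarski's transfer principle [5]: if a finite system of polynomial equations and inequalities with real algebraic coefficients has a real solution, then it has a real algebraic solution. In particular, the triangular form of an algebraic pattern can be taken algebraic.

**Lemma 4.2** *Let $C$ be algebraic, irreducible and well posed. After premultiplication by a nonsingular algebraic matrix, the following hold.*

(a) *$C$ is accretive.*

(b) *Some link has a strictly accretive conductance.*

(c) *Either $C$ is equivalent to a sectorial pattern, or it has a lossless relation with algebraic entries.*

*Proof* We first note that if $P\ne0$ and all $PC_j$ are accretive, then $P$ is nonsingular. Indeed, $P^Tx=0$ implies $(PC_j)^Tx=0$, and hence $PC_jx=0$ by (4). Thus $C_j\ker P^T\subseteq\ker P$, and irreducibility forces $\ker P=0$.

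(a) Consider the map $(Z_j)\mapsto\sum_jC_jZ_j$ on tuples of symmetric $s\times s$ matrices. Its value has the same entries as $(\sum_jC_j\otimes Z_j)\sum_p\mathbf e_p\otimes\mathbf e_p$. By well-posedness, its kernel misses the open cone of SPD tuples.

Separation gives a nonzero positive semidefinite tuple $(H_j)$ orthogonal to this kernel. It lies in the range of the adjoint map, so $H_j=\operatorname{sym}(PC_j)$ for some $P$, which we may take algebraic. Replace $C_j$ by $PC_j$. Then $C$ is accretive, and $\operatorname{sym}C_j\ne0$ for some $j$.

(b) For accretive matrices we have $\mathcal N(A+B)=\mathcal N(A)\cap\mathcal N(B)$, and $\mathcal N(A^{-1})=A\,\mathcal N(A)$ when $A$ is nonsingular. Choose a conductance $G$ for which $U=\mathcal N(G)$ has least dimension, and let $G'=G+C_j$.

By minimality, $\mathcal N(G')=U\subseteq\mathcal N(C_j)$. Minimality for the series connection shows that

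$$\mathcal N(G^{-1}+G'^{-1})=GU\cap G'U$$

has dimension at least $\dim U$. Hence $G'U=GU$, and so $C_jU\subseteq GU$ for every $j$. Since $U\subseteq\mathcal N(C_j)\ne\mathbb R^s$ for some $j$, irreducibility gives $U=0$.

(c) Let

$$\mathcal V=\operatorname{span}\bigcup_j\{cv^T:c\in\operatorname{ran}C_j,\ v\in\ker C_j\},$$

$$\mathcal H=\operatorname{conv}\bigcup_j\{C_jvv^T:v\perp\ker C_j,\ \|v\|=1\}.$$

A common point of $\mathcal V$ and $\mathcal H$ gives a lossless relation, which may be taken algebraic.

Otherwise, since $\mathcal H$ is compact, some functional $X\mapsto\operatorname{tr}(PX)$ vanishes on $\mathcal V$ and is positive on $\mathcal H$. Let $v$ be the component of a vector $x$ orthogonal to $\ker C_j$. Then $x^TPC_jx=v^TPC_jv$, which is positive unless $v=0$. Thus every $PC_j$ is sectorial, and $P$ is nonsingular by the first paragraph. □

**Theorem 4.1** *Let $C$ be well posed and accretive. Suppose that some link has a strictly accretive conductance $G$, and that $C$ has a lossless relation with algebraic entries. Then $C$ is resonant.*

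*Proof* Apply Lemma 4.1 to the relation, and call the resulting potential $x^0$. Each edge inherits the type and the kind of its term. On an ordinary edge, $f_e=w_eC_{j(e)}\Delta_ex^0\ne0$ for some $w_e>0$.

Let $\mathcal L_0$ be the matrix of the ordinary edges with these weights, and $\mathcal L_\infty$ that of the short edges with unit weights. We claim that, after a possible change of the network, there is a potential $x^1$ with

$$\mathcal L_\infty x^0=0,\qquad\mathcal L_0x^0+\mathcal L_\infty x^1=0,\tag{12}$$

while $C_{j(e_0)}\Delta_{e_0}x^0\ne0$ on some ordinary edge $e_0$.

Suppose first that some $y\in\ker\mathcal L_\infty$ has $C_{j(e)}\Delta_ey\ne0$ on a short edge. Then discard the ordinary edges, declare the short edges ordinary, and take $x^0=y$, $x^1=0$.

If there is no such $y$, then (4) shows that the net outflow of the currents on the short edges is orthogonal to $\ker\mathcal L_\infty$. Since $\mathcal L_\infty$ is accretive, this net outflow lies in $\operatorname{ran}\mathcal L_\infty$. It equals $-\mathcal L_0x^0$, so $x^1$ exists. Also $\mathcal L_\infty x^0=0$, because $\Delta_ex^0\in\ker C_{j(e)}$ on short edges. This proves the claim.

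Rescale $\mathcal L_0$ and $x^1$ so that $w_{e_0}=1$. Let $e_0$ lead from $q$ to $o$, and write $C_0=C_{j(e_0)}$. Subtract constants so that $x^0$ and $x^1$ vanish at $o$, and ground $o$. On the remaining vertices define

$$\mathcal K_\delta=\mathcal L_0+\delta^{-1}\mathcal L_\infty+\delta\,G\otimes I,\qquad x^\delta=x^0+\delta x^1.$$

By (12),

$$\mathcal K_\delta x^\delta=O(\delta),\qquad C_0x^\delta_q=c+O(\delta),\qquad c:=C_0x_q^0\ne0.\tag{13}$$

Add a new vertex $p$. With $E=I\otimes\mathbf e_q$, put

$$\tilde{\mathcal F}(t,\delta)=\begin{pmatrix}\mathcal K_\delta&-tEC_0\\-tC_0E^T&C_0+G\end{pmatrix},\qquad B_\delta=C_0-C_0E^T\mathcal K_\delta^{-1}EC_0.$$

At $t=0$, both $p$ and $q$ are joined to the ground by a unit edge of type $j(e_0)$. At $t=1$, these two edges are replaced by a single edge between $q$ and $p$.

Let $\mathcal F_1$ be $\tilde{\mathcal F}(1,\delta)$ without the term $G$ in its corner, and let $\gamma>0$ be the least eigenvalue of $\operatorname{sym}G$. Since all edges contribute accretive matrices,

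$$(y;u)^T\mathcal F_1(y;u)\ge\gamma\delta\|y\|^2\quad\text{for all }y,u.\tag{14}$$

In particular $\mathcal K_\delta$ is nonsingular, and the Schur complement $B_\delta$ is accretive.

For $\lambda>0$, take $u=c$ and $y=\mathcal K_\delta^{-1}EC_0c+\lambda x^\delta$. Then

$$\mathcal F_1(y;c)=\big(\lambda\mathcal K_\delta x^\delta;\ B_\delta c-\lambda C_0x_q^\delta\big).$$

By (13) and (14),

$$c^TB_\delta c\ge\lambda c^TC_0x_q^\delta-\lambda y^T\mathcal K_\delta x^\delta+\gamma\delta\|y\|^2\ge\lambda\|c\|^2-O\big((\lambda+\lambda^2)\delta\big).$$

Since $\lambda$ is arbitrary, $\|B_\delta\|\to\infty$ as $\delta\to0$. All singular values of $G+B_\delta$ are at least $\gamma$, so

$$\left|\frac{\det\tilde{\mathcal F}(1,\delta)}{\det\tilde{\mathcal F}(0,\delta)}\right|=\left|\frac{\det(G+B_\delta)}{\det(G+C_0)}\right|\longrightarrow\infty.$$

Therefore the leading coefficient of $\det\tilde{\mathcal F}(t,\delta)$ vanishes at $t=0$.

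Finally, realize each term $G$ or $\delta G$ by a copy of the link between the vertex and the ground, with its weights multiplied by $1$ or $\delta$. By block elimination, this multiplies the determinant by a nonzero constant times a power of $\delta$.

Up to a reordering of the unknowns, the matrix now has the form required in Definition 3.1. Here $Y_{j(e_0)}=-(\mathbf e_p\mathbf e_q^T+\mathbf e_q\mathbf e_p^T)$, the other $Y_j$ vanish, and the row sums of $X_j(\delta)+Y_j$ are nonnegative. Adding $\delta^KI$ to every $X_j(\delta)$ makes these row sums positive. For large $K$ it leaves the leading coefficient unchanged. □

## 5 Sectorial patterns and the dichotomy theorem

It remains to consider triangular patterns with sectorial diagonal patterns. Let $C$ be sectorial and well posed, and put $R_j=\operatorname{ran}C_j$. The *lattice* of $C$ consists of all subspaces obtained from the $R_j$ by sums and intersections. It is *distributive* if all its members satisfy

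$$U_1\cap(U_2+U_3)=(U_1\cap U_2)+(U_1\cap U_3).\tag{15}$$

The kernels of the $C_j$ have no common nonzero vector. Hence $\sum_jR_j=\mathbb R^s$, and $\sum_jC_j$ is strictly accretive.

**Lemma 5.1** *A well-posed sectorial pattern with a distributive lattice is equivalent to a positive pattern.*

*Proof* We recall the standard construction of a common basis [18]. For nonempty $H\subseteq\{1,\dots,m\}$, let $R_H=\bigcap_{j\in H}R_j$, and let $B_H$ be a complement of $\sum_{H'\supsetneq H}R_{H'}$ in $R_H$. By downward induction, $R_H=\sum_{H'\supseteq H}B_{H'}$.

The sum of all $B_H$ is direct. Otherwise, take a relation $\sum_Hx_H=0$ with $x_H\in B_H$, and a minimal $H$ with $x_H\ne0$. Distributivity gives

$$x_H\in R_H\cap\sum_{H'\not\subseteq H}R_{H'}=\sum_{H'\not\subseteq H}R_{H\cup H'},$$

which contradicts the choice of $B_H$.

Let the columns of $B$ consist of bases of the $B_H$. Each $B^{-1}C_jB^{-T}$ is sectorial, and its range is a coordinate subspace. By (4), these matrices form a positive pattern. □

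**Theorem 5.1** *Let $C$ be block lower triangular with well-posed sectorial diagonal patterns. If the lattice of one of them is not distributive, then LS($C$) is complete.*

*Proof* If $\|W_j\|,\|W_j^{-1}\|\le\kappa'$, then the symmetric part of each diagonal subsystem is at least a constant times $I/\kappa'$. Hence $\|\mathcal A^{-1}\|\le\kappa'^{O(1)}$. A right-hand side supported on one diagonal subsystem yields the solution of that subsystem. We may therefore assume that $C$ itself is sectorial, and that (15) fails for three members $U_1,U_2,U_3$ of its lattice.

*Three vectors and two functionals.* Choose $u_1$ in the left side of (15) but not in the right side. Then $u_1+u_2=u_3$ with $u_2\in U_2$ and $u_3\in U_3$.

Moreover, $u_1\notin U_2+(U_1\cap U_3)$, since the $U_2$-summand of such a representation would lie in $U_1$. Take $\varphi_1$ orthogonal to $U_2+(U_1\cap U_3)$ with $\varphi_1^Tu_1=1$. Since $\varphi_1\in U_1^\perp+U_3^\perp$, there is a vector $\varphi_2$ such that

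$$\varphi_1\perp U_2,\qquad\varphi_2\perp U_1,\qquad\varphi_1-\varphi_2\perp U_3.\tag{16}$$

*Channels.* A *flow* is a family of currents $f_e\in R_{j(e)}$. A *$U$-channel* is a network with two terminals, such that the flows conserved at its interior vertices carry exactly the vectors of $U$ from the first terminal to the second.

One edge of type $j$ is an $R_j$-channel. Parallel and series connection correspond to the sum and the intersection of subspaces, as in [1]. So we can fix channels for $U_1,U_2,U_3$.

*The system to be encoded.* Given $Mz=a$, round the nonzero entries of $M$ to multiples of $2^{-t}$, where $t=O(\log\Lambda)$ and $2^{-t}\sqrt N\le\varepsilon/(8\kappa)$. It suffices to solve the rounded system with relative residual $\varepsilon/2$.

Write its matrix as $2^{-t}\sum_{l=0}^L2^lM_l$, where $1\le L=O(\log\Lambda)$ and the $M_l$ have entries in $\{0,\pm1\}$. Consider

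$$\sum_{l=0}^LM_lz^{(l)}=2^ta,\qquad z^{(l+1)}-z^{(l)}-z^{(l)}=0\quad(0\le l<L).\tag{17}$$

The solution of (17) has norm at most $\Lambda^{O(1)}\|a\|$. A residual in (17) produces a residual for $z^{(0)}$ in the rounded system that is at most $\Lambda^{O(1)}$ times as large.

The system (17) consists of $N'=O(N\log\Lambda)$ signed terms. Let the $k$th term be $\sigma_kz_{i(k)}$, with $\sigma_k=\pm1$, and let it occur in equation $r(k)$. Denote the right-hand sides by $a'_r$.

*The network.* Take a ground vertex, one vertex for each equation $r$, and two vertices $p_k,q_k$ for each term. For every $k$ insert:

- a $U_3$-channel from $p_k$ to $q_k$;
- a $U_2$-channel from $q_k$ to $p_{k'}$, where $k'$ is the cyclically next term with the same unknown;
- if $\sigma_k=1$, $U_1$-channels from $r(k)$ to $p_k$ and from $q_k$ to the ground;
- if $\sigma_k=-1$, $U_1$-channels from the ground to $p_k$ and from $q_k$ to $r(k)$.

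Let $b$ equal $a'_ru_1$ at the vertex $r$ and zero elsewhere. If $z$ solves (17), send $z_{i(k)}u_l$ through each $U_l$-channel of the $k$th term. This gives a flow $f^*$ with net outflow $b$ off the ground and with $\|f^*\|\le\Lambda^{O(1)}\|a\|$.

Conversely, suppose that a flow has net outflow within $\tau$ of $b$ at every vertex off the ground. A correction of size $O(\tau)$ inside each channel restores conservation at its interior vertices.

By (16), the values of $\varphi_2^T$ on the vectors carried by the $U_2$- and $U_3$-channels of one unknown agree up to $O(N'\tau)$. Call one of these values $\tilde z_i$. Apply $\varphi_1^T$ to the balance at $p_k$ and at $q_k$, and use (16) again. It follows that both $U_1$-channels of the $k$th term have $\varphi_1^T$-value $\tilde z_{i(k)}+O(N'\tau)$. The balance at $r$ then gives

$$\sum_{k:\,r(k)=r}\sigma_k\tilde z_{i(k)}=a'_r+O(N'^2\tau).\tag{18}$$

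*The linear system.* Let $W_j$ be the sum of $\delta I$ and the grounded Laplacian of the edges of type $j$, with unit weights. Let $\mathcal Ax=b$, and let $\Pi_j$ be the orthogonal projector onto $R_j$. By sectoriality, there is a constant $\gamma>0$ such that

$$\gamma\Big(\sum_e\|\Pi_{j(e)}\Delta_ex\|^2+\delta\|x\|^2\Big)\le x^T\mathcal Ax=\sum_e(\Delta_ex)^Tf_e^*\le\|f^*\|\Big(\sum_e\|\Pi_{j(e)}\Delta_ex\|^2\Big)^{1/2}.$$

Hence $\|x\|\le\|f^*\|/(\gamma\sqrt\delta)$. The flow $f_e=C_{j(e)}\Delta_ex$ has net outflow

$$b-\delta\Big(\sum_jC_j\otimes I\Big)x=b+O\big(\sqrt\delta\,\|f^*\|\big).$$

Choose first $\delta$, and then the solver tolerance, as sufficiently large negative powers of $\Lambda$. The flow computed from one call of the solver then yields, by (18), a solution of the required accuracy. □

We can now prove the main result.

**Theorem 5.2** *Let $C$ be a nondegenerate pattern with real algebraic entries.*

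(a) *If $C$ is triangularly positive, then the damped PTS iteration with inexact SDDM solves gives an algorithm for LS($C$) with $\tilde O(N)$ operations.*

(b) *Otherwise LS($C$) is complete. In particular, for every $\theta\ge1$, it can be solved in $\tilde O(N^\theta)$ operations if and only if LS can.*

*Proof* Part (a) is Theorem 2.1. For (b), if $C$ is not well posed, apply Theorems 3.2 and 3.1.

Let $C$ be well posed, and bring it to block lower triangular form with irreducible algebraic diagonal patterns. The determinant of (1) is the product of the determinants of the diagonal subsystems. Hence each diagonal pattern is well posed, and Lemma 4.2 applies to it.

Suppose that one of them has a lossless relation with algebraic entries. By Theorem 4.1 it is resonant. Use its matrices $X_j(\delta)$ and $Y_j$ for the whole pattern. The other diagonal determinants are not identically zero, because the $X_j(\delta)$ are SPD for small $\delta$. Leading coefficients multiply, so $C$ is resonant, and Theorem 3.1 applies.

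Otherwise all diagonal patterns may be taken sectorial. If all their lattices were distributive, Lemma 5.1 would make $C$ triangularly positive. Hence one of them is not distributive, and Theorem 5.1 applies. □

**Remark 5.1** Algebraicity enters only through Lemma 4.1. Theorems 2.1, 3.1, 3.2 and 5.1 hold for arbitrary real patterns.

## 6 Examples

In this section we apply the theory to four families of systems with SDDM blocks.

**Example 6.1** Let $m=2$ and $\det(C_1+\mu C_2)\not\equiv0$. If this polynomial has a positive root, then the pattern is not well posed, and LS($C$) is complete.

Otherwise, the generalized real Schur form has diagonal patterns of two kinds. The scalar ones are pairs $(\alpha,\beta)\ne(0,0)$ with $\alpha\beta\ge0$. The others are equivalent to $(I,\alpha I+\beta J)$ with $\beta\ne0$. A sign or a rotation makes each of them positive, so LS($C$) is solvable in $\tilde O(N)$ operations.

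**Example 6.2** Let the diagonal blocks of (2) be unrelated, as happens in optimal control with different weights for observation and control. More generally, for fixed algebraic $\alpha,\beta\ge0$, consider

$$\mathcal A=\begin{pmatrix}W_1+\alpha T&-T\\T&W_2+\beta T\end{pmatrix}.$$

If $\alpha\beta>0$, the pattern is positive.

Let $\alpha\beta=0$. The only lines that both $\mathbf e_1\mathbf e_1^T$ and $\mathbf e_2\mathbf e_2^T$ map into a common line are the coordinate axes, and the coefficient of $T$ moves both axes. So the pattern is irreducible.

If $(PC_jQ)$ were positive, then $P'=Q^{-T}P$ would make every $P'C_j$ sectorial. By (4), the first two coefficients force $P'$ to be diagonal. Its product with the coefficient of $T$ is then nonsingular and has a zero diagonal entry, so it is not sectorial. Hence the problem is complete when $\alpha\beta=0$. In particular, dropping the equality of the two diagonal blocks of (2) turns a nearly linear problem into a complete one.

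**Example 6.3** Let $C_j=h_jh_j^T$, where the nonzero vectors $h_j$ are pairwise nonparallel and span $\mathbb R^s$. If $m=s$, a congruence makes the pattern positive. If $m>s$, the $m$ lines are not spanned by members of one basis. By the proof of Lemma 5.1 their lattice is not distributive, and LS($C$) is complete by Theorem 5.1. The vectors $\mathbf e_1,\mathbf e_2,\mathbf e_1-\mathbf e_2$ give the two-commodity pattern of [15].

**Example 6.4** Let $\lambda_1<\lambda_2<\lambda_3<\lambda_4$ be algebraic, let $v_j=(1,\lambda_j)^T$, and put

$$C_j=(Jv_j)(Jv_j)^T+(-1)^jJ.$$

Every $C_j$ is nonsingular, so the ranges give no obstruction. Also, $\mathcal A$ is strictly accretive for all SPD blocks.

With $z_j=\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$, the third divided difference gives

$$\sum_jz_jC_jv_jv_j^T=J\sum_j(-1)^jz_jv_jv_j^T=0.$$

This is a lossless relation. Four parallel edges, one of each type, form a link with strictly accretive conductance. By Theorems 4.1 and 3.1, LS($C$) is complete.

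On the other hand, any three of the four coefficients give a problem solvable in $\tilde O(N)$ operations. Indeed, taking the trace in a relation $\sum_jC_jZ_j=0$ with $Z_j\succeq0$ shows that $Z_j$ is a multiple of $v_jv_j^T$. Any three of these matrices are linearly independent. The separation argument of Lemma 4.2(c) then gives a matrix $P$ that makes the three coefficients strictly accretive.

## 7 Concluding remarks

We have classified the nondegenerate block systems (1) with SDDM blocks and a fixed algebraic pattern. The triangularly positive ones are solved in nearly linear time by a constant transformation followed by a damped triangular splitting. All the others are complete for sparse linear systems.

Completeness is a statement about reductions, and it does not give an unconditional superlinear lower bound. The hard instances live on general graphs and have polynomially large condition numbers. Faster methods are therefore not excluded for special meshes or for blocks that satisfy further relations.

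We have not settled all patterns with transcendental entries. Remark 4.1 shows that exact finite lossless networks can fail to exist for them. An extension of our proof would need small networks with very small loss.
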